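\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A square-root law for external summary data in case-control logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A case-control sample determines neither the prevalence nor the absolute risk of a disease, but external covariate information on the same population can recover both. We determine how accurately this can be done when the external study publishes $B$ bits, chosen in any way but without knowledge of the disease model. Suppose there are $n$ cases, $n$ controls and at least $n$ external records, and that the logistic risk has variance at least $v\le1/20$. For a rare disease that is well predicted by the covariates, this variance is of the order of the prevalence. Let the $p$ covariates be bounded, with arbitrary distribution. Let $p$ and the bound on the $\ell_1$ norm of the slope lie between $18\log^2n$ and $n^{o(1)}$, let $B\ge20p\log n$, and allow a public random seed. We prove that the minimax squared error, truncated at one, for the log odds of the prevalence is $\min\{1,1/(v\neff)\}$ up to a factor $n^{o(1)}$, where $\neff=\min\{n,\sqrt{nB}+nv\}$. The same rate holds for the relative error of the risk function. Thus, for small $v$, the best summary of $B\le n$ bits is worth about $\sqrt{nB}$ individual records, and the limit of estimability is $v\approx(nB)^{-1/2}$. The rate is attained by a checksum of a randomly fitted synthetic population, which is decoded with the help of the case-control data. This procedure is not computationally efficient. The lower bound covers every possible summary, even of an exact census.
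\end{abstract}

\noindent{\em MSC:} 62C20 \ 62D05 \ 62J12\\
\noindent{\em Some key words}: Absolute risk; Case-control sampling; Data integration; Minimax rate; Rare disease; Side information.

\section{Introduction}\label{intro}

When a disease is rare, it is usual to sample cases and controls separately. Under the logistic model such a sample determines the slope but not the intercept (Prentice \& Pyke, 1979). It therefore gives odds ratios, but it does not give the prevalence or the absolute risk of an individual.

The missing parameter can be recovered from information on the covariate distribution in the population. The use of a supplementary covariate sample goes back at least to Cosslett (1981), and Quan et al.\ (2024) obtained efficient estimators when its individual records are available. Estimating the prevalence from such a sample is also known as label shift estimation (Lipton et al., 2018; Lecestre, 2025). Often, however, an external study publishes only a summary. Shi et al.\ (2024a) showed that external means of known covariate functions are enough to identify the intercept. They proposed an empirical likelihood estimator and found that additional means cannot increase its asymptotic variance. Shi et al.\ (2024b) extended the approach to a non-parametric risk function. These papers belong to a larger literature on integrating summary data, including Qin (2000), Chatterjee et al.\ (2016) and Zhang et al.\ (2020). Hu et al.\ (2022) derived the efficiency bound for a given asymptotically linear summary.

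In this theory both the summary and the population are held fixed as the samples grow. It does not say what the external study should publish, or how rare the disease may be before a summary ceases to be useful. The second question matters because rarity is the reason for the design. With samples of size $n$, a disease of prevalence $\pi$ shifts the mean of a bounded covariate by $O(\pi)$, which is lost in the sampling error when $\pi\ll n^{-1/2}$. Individual records remain useful down to $\pi\approx n^{-1}$ if the disease is well predicted by the covariates. Between these two prevalences, the choice of summary decides whether the absolute risk can be estimated at all.

In this paper we optimize over all summaries of a given length $B$ and over all estimators. The external study has at least $n$ records and publishes once, without knowing the disease model. The difficulty of the problem is measured by a lower bound $v$ on the variance of the risk. For bounded covariates, with the dimension and the slope bound growing slowly and $B$ large enough to list the covariate means, we show that the minimax error is, up to a factor $n^{o(1)}$, the error associated with
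\[
\neff=\min\{n,\ \sqrt{nB}+nv\}
\]
individual external records. The term $nv$ is supplied by the covariate means. The term $\sqrt{nB}$ requires a different kind of summary, and it can be far larger than the number of records that fit into $B$ bits. For example, take $v=n^{-3/4}$ and an external sample of size $n$. No list of up to $n$ external means, used through its normal approximation, gives a uniformly consistent estimator. A random subsample needs $n^{3/4}$ records. The optimal summary needs $n^{1/2+o(1)}$ bits, and the exponent $1/2$ cannot be lowered. The threshold $v\approx(nB)^{-1/2}$ is sharp up to logarithmic factors already for two covariates, if large slopes are allowed.

Our construction draws on two other areas. The synthetic population is fitted by a variant of the private multiplicative weights method (Hardt \& Rothblum, 2010; Hardt et al., 2012), whose stability we analyze as in Dwork et al.\ (2010). We work on the square-root scale in order to handle rare groups; Ghazi et al.\ (2025) obtained relative accuracy by different means. Compression for a receiver who holds correlated data is the problem of Wyner \& Ziv (1976), and our checksum follows the sampling and hashing methods of Braverman \& Rao (2014) and Li \& El Gamal (2018). The closest trade-offs that we know are those of Bun et al.\ (2023) and Andoni et al.\ (2018). The former showed that a quadratic increase in sample size lets independent analysts reproduce the output of a private algorithm without communicating. The latter traded bits against samples in two-party testing, with a different exponent. When the receiver has no correlated data, one-way communication cannot in general improve on subsampling (Gopalan et al., 2025). Lower bounds such as those of Barnes et al.\ (2020) exploit the sampling noise of the sender. Ours must also cover a sender without noise, and a receiver whose sampling distribution depends on the disease under study.

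Section \ref{method} sets up the problem and describes the summary and the estimator. Section \ref{thresu} states the minimax rate and the bounds behind it. Section \ref{conclu} discusses limitations, and the Appendix contains the proofs.

\section{Method}\label{method}

\subsection{Notation and set-up}

Let $Y\in\{0,1\}$ be the response and $X\in[-1,1]^p$ the covariate vector. With $\expit(u)=e^u/(1+e^u)$, the logistic model is
\begin{equation}\label{model}
r(x)=\PP(Y=1\mid X=x)=\expit(\alpha+\beta^\top x).
\end{equation}
Write $\pi=\PP(Y=1)$ and $\gamma=\log\{(1-\pi)/\pi\}$. Let $F$, $F_0$ and $F_1$ be the distributions of $X$ in the population, among controls and among cases. Put $F_t=(1-t)F_0+tF_1$, so that $F=F_\pi$. We write $\|g\|_F^2=\int g^2dF$ and $\ell=\log n$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

The internal study observes $n$ draws from $F_0$ and $n$ from $F_1$. The external study observes $N$ draws from $F$. All draws are independent. We allow $N=\infty$, meaning that the external study knows $F$. A {\em $B$-bit summary} is any function $M\in\{0,1\}^B$ of the external data and a public random seed that is independent of all the data. The external study sees neither $(\alpha,\beta)$ nor the internal data. An estimator is a function of $M$, the seed and the internal data. We consider the losses
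\begin{equation}\label{loss}
\mathcal L_\gamma=\min\{1,(\hat\gamma-\gamma)^2\},\qquad
\mathcal L_r=\min\{1,\|\hat r-r\|_F^2/\|r\|_F^2\}.
\end{equation}
Both measure relative error, as is appropriate for a rare disease.

\subsection{Estimability issue}\label{issue}

By Bayes' formula, $dF_1/dF_0=\exp(\alpha^\ast+\beta^\top x)$ with $\alpha^\ast=\alpha+\gamma$. For non-degenerate covariates the internal study identifies $\alpha^\ast$, so $\gamma$ is exactly the part of the intercept for which external information is needed. Changing the prevalence from $\pi$ to $t$ while keeping $F_0$ and $F_1$ gives another logistic population with the same slope, and
\begin{equation}\label{tilt}
\frac{dF_t}{dF}(x)=1+\frac{t-\pi}{\pi(1-\pi)}\{r(x)-\pi\}.
\end{equation}
Hence one external record carries Fisher information $\Var\{r(X)\}$ about $\gamma$ when $F_0$ and $F_1$ are known. In this sense a squared error $1/[m\Var\{r(X)\}]$ corresponds to $m$ individual records. Moreover,
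\[
\Var\{r(X)\}=\pi(1-\pi)\left[\E\{r(X)\mid Y=1\}-\E\{r(X)\mid Y=0\}\right].
\]
The last factor is the coefficient of discrimination of Tjur (2009). When it is bounded away from zero and the disease is rare, $\Var\{r(X)\}$ is of order $\pi$.

An informal calculation shows where $\sqrt{nB}$ comes from. Suppose there are $1/v$ known strata of mass about $v$, and that the cases lie in one of them. The internal study needs the population mass of this stratum, but the external study does not know which one it is. The controls estimate the mass of each other stratum with variance $v/n$. A published total over $m$ strata therefore determines the required mass with variance $mv/n$, which is small relative to $v^2$ when $m\ll nv$. So about $1/(nv^2)$ totals suffice, and $B$ totals reach $v\approx(nB)^{-1/2}$. This pooling is the idea behind the sketch of Charikar et al.\ (2002). In the logistic model the possible high-risk groups are overlapping half-spaces, and Proposition \ref{prop1} below shows that pooled totals no longer suffice.

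\subsection{Construction of the summary}

Let $b\ge1$ be a known bound on $\|\beta\|_1$. For a vector $x$, let $\bar x$ be obtained by rounding each coordinate toward zero to a multiple of $1/(npb)$. Let $\mathcal X=\{\bar x:x\in[-1,1]^p\}$. Let $\mathcal H$ consist of the sets $\{x\in\mathcal X:\bar\theta^\top x>u\}$ with $\|\theta\|_1\le b$ and $u\in\mathbb R$. This finite family is closed under complements. For distributions on $\mathcal X$, define the pseudometric
\[
\rho(P,G)=\max_{H\in\mathcal H}\left|\sqrt{P(H)}-\sqrt{G(H)}\right|.
\]
When a distribution on $[-1,1]^p$ is evaluated on subsets of $\mathcal X$, we mean the distribution of $\bar X$. Put $B'=\min\{\lfloor B/2\rfloor,n\}$ and
\begin{equation}\label{tuning}
L=\log(|\mathcal X||\mathcal H|)+3\ell,\qquad \eta^2=\frac Ln,\qquad \delta^2=\frac{12L^2}{\sqrt{nB'}},\qquad T=\lfloor L/\delta^2\rfloor+1.
\end{equation}
Each $\bar\theta$ contributes at most $|\mathcal X|+1$ sets, so $L\le Cp\log(npb)$. Also $\eta\le\delta/3$.

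\begin{algorithm}[ht]
\caption{Random fitting of a synthetic population to a distribution $P$}
\label{alg1}
\begin{algorithmic}
\STATE Let $G$ be the uniform distribution on $\mathcal X$.
\REPEAT
\STATE Step 1. Give the action ``stop'' the score $3\delta$. For each $H\in\mathcal H$, give the actions $(H,\pm)$ the scores $\pm\{\sqrt{P(H)}-\sqrt{G(H)}\}$.
\STATE Step 2. Draw an action with probability proportional to $\exp(L\times\mbox{score}/\delta)$.
\STATE Step 3. If the action is $(H,\pm)$, rescale $G$ on $H$ and on its complement so that $\sqrt{G(H)}$ changes by $\pm\delta$ and the total mass remains one. Skip this step unless the old and new values of $\sqrt{G(H)}$ both lie in $(0,1)$.
\UNTIL{``stop'' is drawn or $T$ actions have been drawn.}
\end{algorithmic}
\end{algorithm}

Call the sequence $z$ of actions drawn by Algorithm \ref{alg1} a {\em path}, and let $Q_P(z)>0$ be its probability. A path determines the final distribution $G_z$ without reference to $P$. It is in general too long to publish, so the external study publishes a checksum of it.

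The public seed assigns to each path $z$ a standard exponential variable $E_z$ and a uniform label $M_z\in\{0,1\}^{B'}$, all independent. An encoder holding $P$ publishes
\begin{equation}\label{encode}
M_Z,\qquad\mbox{where } Z=\mbox{argmin}_z\,E_z/Q_P(z).
\end{equation}
A decoder holding candidate distributions $P_1,\ldots,P_m$ forms the list
\begin{equation}\label{decode}
\mathcal Z=\Big\{z:E_z\le n^2e^{B'/8}\sum_{i=1}^mQ_{P_i}(z)\Big\}.
\end{equation}
If exactly one $z\in\mathcal Z$ has the published label, the decoder returns $\hat G=G_z$. Otherwise it returns the uniform distribution.

Let $\tilde F$ be the external empirical distribution, with $\tilde F=F$ if $N=\infty$. Our summary consists of the checksum (\ref{encode}) for $P=\tilde F$, together with the external mean $\tilde\mu$ of $X$ rounded to multiples of $1/n$. For large $n$ this takes at most $B$ bits whenever $B\ge20p\ell$.

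\subsection{Estimation}

Let $\mathcal T=\{1/n,\ldots,(n-1)/n\}$. For $t\in\mathcal T$, let $\hat F_t$ be the mixture of the empirical distributions of the controls and the cases with weights $1-t$ and $t$, and let $\hat\mu_t$ be its mean. The internal study decodes $\hat G$ using the candidates $\hat F_t$, $t\in\mathcal T$. It takes $\hat\pi$ to be the smallest $t\in\mathcal T$ satisfying
\begin{equation}\label{accept}
\rho(\hat F_t,\hat G)\le5\delta,\qquad \|\hat\mu_t-\tilde\mu\|_\infty\le3\zeta,\qquad\mbox{where }\zeta=2\sqrt{\log(np)/n},
\end{equation}
and takes $\hat\pi=1/n$ if there is none. The second requirement is a relaxed form of the mean constraint of Shi et al.\ (2024a). Set $\hat\gamma=-\logit\hat\pi$.

For the risk function we reweight the internal data, as do Shi et al.\ (2024b). Truncate the intercept at $\pm(b+\ell)$ and round all coefficients as above. This gives a finite set $\mathcal G$ of logistic functions, with $\log|\mathcal G|\le Cp\log(npb)$, that approximates every function (\ref{model}) with $\|\beta\|_1\le b$ uniformly within $2/n$. Define
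\begin{equation}\label{ls}
\hat r_t=\mbox{argmin}_{g\in\mathcal G}\Big[\frac{1-t}n\sum_{\rm controls}g(x_i)^2+\frac tn\sum_{\rm cases}\{1-g(x_i)\}^2\Big],\qquad \hat r=\hat r_{\hat\pi}.
\end{equation}
Neither the summary nor the estimators use the variance of the risk. The same summary can be used by studies of different diseases.

\section{Theoretical results}\label{thresu}

We use the following conditions.

\medskip
\noindent{\it Condition 1}. \ The external sample size satisfies $n\le N\le\infty$.

\noindent{\it Condition 2}. \ Model (\ref{model}) holds, with $X\in[-1,1]^p$ and $\|\beta\|_1\le b$.

\noindent{\it Condition 3}. \ $\Var\{r(X)\}\ge v$, where $0<v\le1/20$.
\medskip

\noindent Nothing else is assumed about $F$. Let $\mathcal P$ be the class of populations satisfying Conditions 2 and 3. For either loss $\mathcal L$ in (\ref{loss}), define
\[
R=\inf_{\mbox{\scriptsize $B$-bit summaries}}\ \inf_{\mbox{\scriptsize estimators}}\ \sup_{\mathcal P}\ \E(\mathcal L).
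\]
Every statement about $R$ applies to both losses. Throughout, $n$ is assumed to exceed a sufficiently large absolute constant. Our main result is the following.

\begin{thm}\label{thm1}
Suppose that Condition 1 holds, $\min(p,b)\ge18\log^2n$ and $\max(p,b)=n^{o(1)}$. Then, uniformly over $N$, $0<v\le1/20$ and $B\ge20p\log n$,
\[
R=n^{o(1)}\min\Big\{1,\frac1{v\,\neff}\Big\},\qquad \neff=\min\{n,\ \sqrt{nB}+nv\},
\]
where the $o(1)$ term may have either sign.
\end{thm}

There are three regimes. For $B\le nv^2$, the covariate means already attain the optimal rate. For $nv^2\le B\le n$, the rate is $\min\{1,1/(v\sqrt{nB})\}$, and the summary is worth the geometric mean of its length and the internal sample size. For $B\ge n$, the rate is that of individual-level data. The rate does not depend on $N$. Since discarding observations is always allowed, it is also unchanged if the numbers of cases and controls are merely of order $n$, and $N$ is at least of order $n$.

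The boundary of consistent estimation can be located more precisely, and also in fixed dimension.

\begin{cor}\label{cor1}
Suppose that Condition 1 holds and $20p\log n\le B\le n$. Suppose either that $p$ and $b$ lie between $18\log^2n$ and a fixed power of $\log n$, or that $p\ge2$ is fixed and $b=n^5$. Then there is a constant $A$ such that $R\to0$ if $v\ge(\log n)^{A}/\sqrt{nB}$, and $\liminf R>0$ if $v\le(\log n)^{-A}/\sqrt{nB}$.
\end{cor}

The upper bounds rest on a property of the checksum that involves no regression model.

\begin{thm}\label{thm2}
Let $\mathcal X$ be any finite set, let $\mathcal H$ be any non-empty family of its subsets, and let $8\log n\le B'\le n$. Define $L,\eta,\delta,T$ by (\ref{tuning}). If $m\le n$ and $\min_i\rho(P,P_i)\le3\eta$, then the output of (\ref{encode})--(\ref{decode}) satisfies $\rho(\hat G,P)\le4\delta$ with probability at least $1-4/n$ over the seed.
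\end{thm}

Apart from factors of $L$, the accuracy $\delta$ is that of the empirical distribution of $\sqrt{nB'}$ records. Case-control sampling enters only by providing a short list of candidates, one of which is close to the population.

\begin{thm}\label{thm3}
Suppose that Condition 1 holds and $B\ge20p\log n$. The procedure of Section \ref{method} has the following properties.

\noindent(i) Consider any distribution of $(X,Y)$ with $X\in[-1,1]^p$, logistic or not. Let $w$ be the maximum of $\Cov\{Y,\one_H(\bar X)\}^2/\Var\{\one_H(\bar X)\}$ over $H\in\mathcal H$ with $0<F(H)<1$, and suppose $w>0$. With probability at least $1-5/n$,
\[
\min\{1,|\hat\gamma-\gamma|\}\le100\,\delta/\sqrt w.
\]
(ii) Under Conditions 2 and 3, for both losses,
\[
\E(\mathcal L)\le C\min\Big\{\frac{p^2\log^4(npb)}{v\sqrt{n\min(B,n)}},\ \frac{(p+b^2)\log(npb)}{nv^2}\Big\}.
\]
\end{thm}

For the lower bound, define
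\[
D_n=\sum_{0\le i\le\ell/\log\ell}\binom{\lceil3\ell\rceil}{i}\le\exp\Big(\frac{C\ell\log\log\ell}{\log\ell}\Big)=n^{o(1)}.
\]

\begin{thm}\label{thm4}
Suppose that $\min(p,b)\ge18\ell^2$, $0<v\le1/20$ and $B\ge1$. The following bounds hold for every $N\le\infty$, even if $\beta$ is revealed to the internal study.

\noindent(i) $R\ge c\min\{1,1/(nv)\}$. This holds even when all the external data are released.

\noindent(ii) If $B\le n$, then $R\ge c\min\big[1,\{\ell^{10}D_n\,v(\sqrt{nB}+nv)\}^{-1}\big]$.

\noindent(iii) If $B\le n$ and $v\le1/(2\ell^6\sqrt{nB})$, then $R\ge c$. This part also holds if instead $p\ge2$ and $b\ge n^5$.
\end{thm}

For $v\ge n^{-2}$, the populations used to prove part (iii) have prevalence of order $v\log^3n$. The threshold in Corollary \ref{cor1} is therefore reached by diseases whose prevalence is within a logarithmic factor of $(nB)^{-1/2}$.

Finally, we compare with summaries made of sample means, which are the main example in Shi et al.\ (2024a).

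\begin{prop}\label{prop1}
Suppose that $\min(p,b)\ge18\ell^2$ and $n^{-1}\le v\le n^{-1/2}$. Let $h$ be any function of $x$ with at most $n$ components. There are two populations in $\mathcal P$ with the same $F_0$ and $F_1$, and with values of $\gamma$ differing by one, whose means $\mu$ and $\mu'$ of $h(X)$ satisfy
\[
(\mu'-\mu)^\top V^{+}(\mu'-\mu)\le C\ell^{10}D_nv^2.
\]
Here $V$ is the covariance matrix of $h(X)$ in the first population, $V^+$ is its Moore--Penrose inverse, and $\mu'-\mu$ lies in the range of $V$.
\end{prop}

Let $N=O(n)$ and $v=n^{-a}$ with $1/2<a<1$. The two mean vectors then differ by $o(1)$ standard errors. In the usual working model, where the external mean is normal with a given covariance matrix $V/N$, the two populations cannot be distinguished, however $h$ is chosen. In contrast, under the assumptions of Theorem \ref{thm1}, a summary of $n^{2a-1+o(1)}$ bits gives uniformly consistent estimation.

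\section{Concluding remarks}\label{conclu}

For slowly growing dimension and slope bound, we have determined the minimax rate at which a case-control study can recover the prevalence and the absolute risk from an external summary of given length. For a rare disease the internal data play two roles. They describe the cases and controls, and they also serve to decompress the summary. The second role is the reason that $B$ bits can do the work of $\sqrt{nB}$ records.

The results have several limitations. They assume that both studies sample the same population, and they concern the worst case over covariate distributions and slopes. The bounds match up to $n^{o(1)}$ for the rate and up to logarithmic factors for the threshold, with large constants. Encoding and decoding search over exponentially many paths, so we report no numerical study. Whether a polynomial-time procedure can attain the same rate remains open.

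\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm1} and Corollary \ref{cor1}}

Both follow from Theorems \ref{thm3} and \ref{thm4}, which are proved below. If $B\le n$, then $\neff$ is within a factor two of $\sqrt{nB}+nv$, and Theorem \ref{thm1} follows from Theorem \ref{thm3}(ii), Theorem \ref{thm4}(ii) and $R\le1$. If $B>n$, then $\neff=n$ and we use Theorem \ref{thm4}(i) instead. In both settings of Corollary \ref{cor1}, $p^2\log^4(npb)$ is at most a fixed power of $\ell$. The corollary follows from Theorem \ref{thm3}(ii) and Theorem \ref{thm4}(iii).\qed

\subsection{Proof of Theorem \ref{thm2}}

Since $\rho\le1$, we may assume $\delta<1/4$. Then $T\le2L/\delta^2\le n$. We use the standard inequality
\begin{equation}\label{kl}
\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2
\end{equation}
for the Kullback--Leibler divergence between Bernoulli distributions.

\medskip
\noindent{\it Step 1: accuracy of a random path.} Call a round good if the score of the chosen action is within $\delta$ of the largest score. Under $Q_P$, all rounds are good except with probability $T(2|\mathcal H|+1)e^{-L}\le3/n^2$. Suppose that they are.

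Any chosen action $(H,\pm)$ then has score at least $2\delta$. In particular $H$ is neither empty nor $\mathcal X$, and $y=G(H)\in(0,1)$ because $G$ always has full support. The new value $y'$ lies strictly between $y$ and $P(H)$, so the update is carried out. It decreases the divergence $\mathrm{KL}(P\|G)$ by
\[
P(H)\log\frac{y'}y+\{1-P(H)\}\log\frac{1-y'}{1-y}\ \ge\ \mathrm{kl}(y',y)\ \ge\ \delta^2.
\]
The first inequality holds because the left side is affine in $P(H)$, with a slope of the same sign as $y'-y$. Initially $\mathrm{KL}(P\|G)\le\log|\mathcal X|<T\delta^2$, so ``stop'' must be chosen in some round. In that round all scores are at most $4\delta$. Hence $\rho(G_z,P)\le4\delta$.

\medskip
\noindent{\it Step 2: stability.} Let $P'$ be a candidate with $\rho(P,P')\le3\eta$. Given the previous actions, the current $G$ is the same under $P$ and $P'$. Let $q$ and $q'$ be the two distributions of the next action. Then $q'=qe^{-\Delta}/\E_q(e^{-\Delta})$ for a function $\Delta$ with $|\Delta|\le\kappa=3L\eta/\delta$. By Hoeffding's lemma,
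\[
\E_q(q/q')=\E_q(e^{\Delta})\,\E_q(e^{-\Delta})\le e^{\kappa^2}.
\]
Conditioning successively on the rounds gives
\begin{equation}\label{renyi}
\sum_z\frac{Q_P(z)^2}{Q_{P'}(z)}\le e^{T\kappa^2}\le\exp\Big(\frac{18L^4}{n\delta^4}\Big)=e^{B'/8}.
\end{equation}

\noindent{\it Step 3: decoding.} The variables $E_z/Q_P(z)$ are independent exponentials whose rates sum to one. So $Z$ has distribution $Q_P$, and $E_Z/Q_P(Z)$ is standard exponential. By (\ref{renyi}) and Markov's inequality, except with probability $2/n$ we have
\[
E_Z\le nQ_P(Z)\quad\mbox{and}\quad Q_P(Z)\le ne^{B'/8}Q_{P'}(Z),
\]
and hence $Z\in\mathcal Z$. Since $\PP(E_z\le x)\le x$, we also have $\E|\mathcal Z|\le n^3e^{B'/8}$. The labels are independent of $(Z,\mathcal Z)$. Thus another path in $\mathcal Z$ has the label $M_Z$ with probability at most $n^3e^{B'/8}2^{-B'}\le1/n$. Together with Step 1, this proves the theorem.\qed

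\subsection{Proof of Theorem \ref{thm3}}

\noindent{\it Step 1: a good event.} Let $\mu^0$ and $\mu^1$ be the means of $F_0$ and $F_1$. By the Chernoff bound and (\ref{kl}), each of the three empirical distributions is within $\rho$-distance $\eta$ of its population version, except with probability $2|\mathcal H|e^{-L}\le2/n^3$. By Hoeffding's inequality, all coordinates of the three sample means are within $\zeta$ of their expectations, except with probability $6/n^2$. Work on these events.

The triangle inequality in $\mathbb R^2$ shows that $\rho(\hat F_t,F_t)\le\eta$ for all $t$. Choose $t_0\in\mathcal T$ with $|t_0-\pi|\le1/n$. Then $\rho(F_{t_0},F)\le n^{-1/2}\le\eta$, so $\rho(\hat F_{t_0},\tilde F)\le3\eta$. Apply Theorem \ref{thm2} conditionally on the data. With overall probability at least $1-5/n$, we also have $\rho(\hat G,\tilde F)\le4\delta$. In that case $t_0$ satisfies (\ref{accept}), and therefore so does $\hat\pi$. It follows that
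\begin{equation}\label{two}
\rho(F_{\hat\pi},F)\le10\delta,\qquad |\hat\pi-\pi|\,\|\mu^1-\mu^0\|_\infty\le6\zeta.
\end{equation}
Put $u=|\hat\pi-\pi|/\{\pi(1-\pi)\}$. Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$,
\begin{equation}\label{gu}
\min\{1,|\hat\gamma-\gamma|\}\le2u.
\end{equation}

\noindent{\it Step 2: part (i).} We may assume $10\delta\le\sqrt w$. Let $H$ attain $w$, and pass to its complement if necessary so that $F(H)\le1/2$. From $|\Cov(Y,\one_H)|\le\Var(\one_H)$ we get $w\le F(H)$. By (\ref{two}),
\[
u\sqrt{wF(H)/2}\le u|\Cov(Y,\one_H)|=|F_{\hat\pi}(H)-F(H)|\le10\delta\{2\sqrt{F(H)}+10\delta\}\le30\delta\sqrt{F(H)}.
\]
With (\ref{gu}), this proves part (i).

\medskip
\noindent{\it Step 3: part (ii) for $\gamma$.} We may assume $v\ge1/n$. Let $g=\expit(\alpha+\bar\beta^\top\bar X)$ and $s^2=\Var(g)$. Then $|g-r(X)|\le1/(2n)$. Hence $s\ge\sqrt v/2\ge1/n$, and $\Cov(Y,g)=\Cov\{r(X),g\}\ge s^2-s/(2n)\ge s^2/2$. The sets $\{g>y\}$ belong to $\mathcal H$. By Chebyshev's inequality,
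\[
\frac{s^2}2\le\int_0^1\Cov(Y,\one\{g>y\})\,dy\le\sqrt w\int_0^1\min\Big\{1,\frac s{|y-\E g|}\Big\}dy\le2s\sqrt w\,(1+\ell).
\]
So $w\ge cv/\ell^2$, and on the good event $\mathcal L_\gamma\le CL^2\ell^2/(v\sqrt{nB'})$.

Next, the logit function has derivative at least four. Therefore
\[
4v\le\Cov\{r(X),\logit r(X)\}=\Cov(Y,\beta^\top X)\le b\,\pi(1-\pi)\|\mu^1-\mu^0\|_\infty.
\]
By (\ref{two}) and (\ref{gu}), $\mathcal L_\gamma\le9b^2\zeta^2/v^2$ on the good event. The failure probability $5/n$ is absorbed by either bound in part (ii).

\medskip
\noindent{\it Step 4: part (ii) for $r$.} Let $r_t(x)=\expit(\alpha^\ast+\logit t+\beta^\top x)$, the risk function of the population with prevalence $t$. Let $\Delta_t(g)$ be the criterion in (\ref{ls}) at $g$ minus its value at $r_t$. This is a sum of independent terms bounded by $1/n$. Its mean is $\|g-r_t\|_{F_t}^2$, and its variance is at most $4\|g-r_t\|_{F_t}^2/n$. By Bernstein's inequality, with probability at least $1-1/n$,
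\[
\left|\Delta_t(g)-\|g-r_t\|_{F_t}^2\right|\le\tfrac12\|g-r_t\|_{F_t}^2+C\log(n|\mathcal G|)/n\qquad(g\in\mathcal G,\ t\in\mathcal T).
\]
Comparing $\hat r_t$ with a member of $\mathcal G$ within $2/n$ of $r_t$ gives $\|\hat r_t-r_t\|_{F_t}^2\le Cp\log(npb)/n$ for all $t\in\mathcal T$. If $|\hat\gamma-\gamma|\le1$, then $dF/dF_{\hat\pi}\le e$ and $|r_{\hat\pi}-r|\le2|\hat\gamma-\gamma|\,r$. Otherwise $\mathcal L_\gamma=1$. Since $\|r\|_F^2\ge v$, in both cases
\[
\mathcal L_r\le8\mathcal L_\gamma+Cp\log(npb)/(nv).
\]
The last term is absorbed by either bound in part (ii).\qed

\subsection{Proof of Theorem \ref{thm4}}\label{lower}

The class $\mathcal P$ grows as $v$ decreases, so $R$ is non-increasing in $v$.

\medskip
\noindent{\it Part (i).} We may assume $v\ge1/n$. Let $X_1$ be Bernoulli$(10v)$ and let the other covariates be zero. Let $\logit r(x)=s+4\ell(x_1-1)$ with $s\in[0,1]$. These populations belong to $\mathcal P$, and $F$ does not depend on $s$. Both $F_0(X_1=1)$ and $F_1(X_1=0)$ are at most $10v$, and their logits have derivatives in $s$ bounded by one in absolute value. So the Kullback--Leibler divergence between the internal data at $0$ and at $s$ is at most $10nvs^2$. On the other hand, $-d\gamma/ds=\E\{r(1-r)\}/\{\pi(1-\pi)\}\ge1/4$. The risk functions at $0$ and at $s$ have norms at most $C\sqrt v$ and are at distance at least $cs\sqrt v$. Le Cam's two-point method with $s^2=1/(100nv)$ proves part (i).

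\medskip
\noindent{\it Parts (ii) and (iii).} We construct a random population with many possible high-risk groups. An accurate estimator would reveal whether each group is over- or under-represented. We then replace the internal data by a Gaussian observation and show that $B$ bits cannot reveal this for all the groups. All $o(1)$ terms below are uniform in $v$, $B$, $N$ and the group.

\medskip
\noindent{\it Step 1: parameters.} By monotonicity, it is enough to treat $v\ge n^{-2}$, since part (iii) applies at $v=n^{-2}$. If $v>1/(16\ell^{10}D_n)$, then part (ii) follows from part (i) and part (iii) is vacuous. So assume $n^{-2}\le v\le1/(16\ell^{10}D_n)$. Define the integer $k$ by
\begin{equation}\label{kdef}
v\ell^5\le2^{-k}<2v\ell^5.
\end{equation}
Then $8D_n\le2^k\le n^2$ and $k\le3\ell$. Take $K=1$ in part (iii), and $K=\lceil4\ell^{10}D_nv(\sqrt{nB}+nv)\rceil$ in part (ii). In both cases $K\le n$. Choose a prime $q\in[3\ell,6\ell]$, let $j\ge0$ be the least integer with $q^{j+1}\ge K$, and set
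\[
D=\sum_{i=0}^j\binom ki,\qquad J=K2^k\le n^3.
\]
Since $q^j\le n$, we have $j\le\ell/\log\ell$ and $D\le D_n$. If $K=1$, then $D=1$. In both parts, (\ref{kdef}) gives
\begin{equation}\label{need}
J\ge\ell D\sqrt{nB},\qquad K\ge nD4^{-k}.
\end{equation}

\noindent{\it Step 2: the high-risk groups.} We use the polynomial design of Nisan \& Wigderson (1994). Index $kq\le18\ell^2$ covariates by $I\times\mathbb F_q$, where $I\subset\mathbb F_q$ has $k$ elements, and set the remaining covariates to zero. Let $\mathcal S$ consist of the graphs over $I$ of $K$ distinct polynomials of degree at most $j$. Each $S\in\mathcal S$ has $k$ elements, and two different members share at most $j$.

Let $U$ be the uniform distribution on $\{-1,1\}^{kq}$. Inner products and unmarked norms of functions refer to $L_2(U)$, where the functions $\chi_A(x)=\prod_{i\in A}x_i$ are orthonormal. Let $\mathcal V$ be the span of those $\chi_A$ for which $|A|>j$ and $A\subset S$ for some $S\in\mathcal S$. Such an $S$ is unique. Hence each $g\in\mathcal V$ is an orthogonal sum $\sum_Sg_S$, where $g_S$ collects the terms with $A\subset S$. Also $\dim\mathcal V\le J$.

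A {\em cell} is a set $H=\{x:x_S=s\}$ with $S\in\mathcal S$ and $s\in\{-1,1\}^S$. There are $J$ cells. Let $U_H$ be the uniform distribution on $H$. The projection of $\one_H$ onto $\mathcal V$ is
\[
\phi_H=2^{-k}\sum_{A\subset S,\,|A|>j}\chi_A(s)\chi_A.
\]
This function is constant on $H$ and bounded by one, and
\begin{equation}\label{phi}
\|\one_H-\phi_H\|^2=D4^{-k},\qquad \omega:=\|\phi_H\|^2\in[2^{-k-1},2^{-k}].
\end{equation}
Put $e_H=\phi_H/\sqrt\omega$ and $\mathcal V_H=\{g\in\mathcal V:\langle g,e_H\rangle=0\}$. For $g\in\mathcal V$, write $g^H$ for its projection onto $\mathcal V_H$.

\begin{lem}\label{lem1}
(a) For $g\in\mathcal V$, $\sum_H\langle g,\phi_H\rangle^2=2^{-k}\|g\|^2$. Consequently $\|\sum_Hc_He_H\|^2\le2\sum_Hc_H^2$ for all real $c_H$. (b) For $g\in\mathcal V_H$, $\int g^2dU_H\le D\|g\|^2$.
\end{lem}

\begin{proof}
For $H=\{x_S=s\}$ we have $\langle g,\phi_H\rangle=2^{-k}g_S(s)$. Squaring and summing over $s$ and $S$ proves the identity in (a). The consequence follows from (\ref{phi}) by duality.

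If $g\in\mathcal V_H$, then $g_S(s)=0$, so $g=g-g_S$ on $H$. Every $\chi_A$ appearing in $g-g_S$ has $|A\cap S|\le j$, and on $H$ it equals $\pm\chi_{A\setminus S}$. At most $D$ such sets $A$ have the same $A\setminus S$. Distinct functions $\chi_{A\setminus S}$ are orthonormal under $U_H$, so the Cauchy--Schwarz inequality gives (b).
\end{proof}

\noindent{\it Step 3: the random population.} Let $f$ be a centered Gaussian element of $\mathcal V$ whose covariance is $\tau^2$ times the identity, where $\tau^2=1/(J\ell^4)$. Let $F$ have density proportional to $e^f$ with respect to $U$. For each cell write
\[
f=f^H+\xi_H\phi_H,\qquad \xi_H\sim N(0,\epsilon^2),\qquad \frac1{K\ell^4}\le\epsilon^2=\frac{\tau^2}\omega\le\frac2{K\ell^4}.
\]
Let $\mathcal E_H$ be the set of $f$ with $\|f\|_\infty\le1$ and $\epsilon/50\le|\xi_H|\le3\epsilon$. Each $f(x)$ has variance at most $\ell^{-4}$, so $\PP(\|f\|_\infty>1)\le2^{kq+1}e^{-\ell^4/2}=o(1)$. Hence $\PP(\mathcal E_H)\ge0.98$ for large $n$.

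Put $a=10\ell^{-2}$, so that $|\xi_H|\le a/2$ on $\mathcal E_H$. For $f\in\mathcal E_H$ and $H=\{x_S=s\}$, define a disease by
\begin{equation}\label{disease}
\logit r(x)=\logit r_H+2\ell\sum_{i\in S}(s_ix_i-1),\qquad r_H=1-e^{-a-\xi_H}.
\end{equation}
Then $r=r_H\in[a/3,3a/2]$ on $H$, and $r\le2r_Hn^{-4}$ elsewhere. The slope depends only on $H$, and $\|\beta\|_1\le6\ell^2\le b$. Since $e^{-2}\le dF/dU\le e^2$, we have $\Var\{r(X)\}\ge ca^22^{-k}\ge v$ by (\ref{kdef}). So this population belongs to $\mathcal P$. Since $2^k\le n^2$,
\begin{equation}\label{prev}
\pi=r_HF(H)\{1+O(n^{-2})\},\qquad F_1(H)=1-O(n^{-2}).
\end{equation}
The distribution $F$ does not depend on $H$, and neither does the summary $M$.

\medskip
\noindent{\it Step 4: simulating the internal data.} Let $\Xi$ be a standard Gaussian element of $\mathcal V$, independent of everything else, and define
\[
W=f+\sigma\Xi,\qquad \sigma^{-2}=\ell^3(nD+J\ell).
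\]
We need the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). It implies that a sum $\Sigma$ of independent positive semidefinite $d\times d$ matrices, each of operator norm at most $\Lambda$, satisfies $\E\|\Sigma\|\le2\|\E\Sigma\|+\Lambda\log d$. The next proof also uses unbiased noisy evaluations of a density, an idea familiar from pseudo-marginal methods (Andrieu \& Roberts, 2009).

\begin{lem}\label{lem2}
For each cell $H$ there is a randomized rule that turns $W^H$ into $n$ artificial controls and $n$ artificial cases, with the following property. Conditionally on $f$, and uniformly over $f\in\mathcal E_H$, their joint distribution is within total variation distance $o(1)$ of that of the internal data for the disease (\ref{disease}).
\end{lem}

\begin{proof}
Let $F_0^\ast$ and $F_1^\ast$ have densities proportional to $\exp(f^H-a\one_H)$ and $\exp(f^H)\one_H$ with respect to $U$. As $\phi_H$ is constant on $H$, we have $F_1(\cdot\mid H)=F_1^\ast$. By (\ref{prev}), samples of size $n$ from $F_1$ and $F_1^\ast$ are at total variation distance $O(1/n)$. The density of $F_0$ is proportional to $e^f(1-r)$, so
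\[
\log\frac{dF_0}{dF_0^\ast}=\mbox{constant}-\xi_H(\one_H-\phi_H)+O(n^{-4}).
\]
The non-constant part is bounded, and so is $dF_0^\ast/dU$, because $\|f^H\|_\infty\le2$. By (\ref{phi}) and (\ref{need}),
\[
n\chi^2(F_0,F_0^\ast)\le Cn(\epsilon^2D4^{-k}+n^{-8})\le C\ell^{-4}.
\]
It is therefore enough to simulate samples from $F_0^\ast$ and $F_1^\ast$.

Let $m=1000n$. Independently draw proposals $x_1,\ldots,x_m$ from $U$ and $x_{m+1},\ldots,x_{2m}$ from $U_H$. Let $\mathsf A:\mathcal V_H\to\mathbb R^{2m}$ map $g$ to its values at these points. Then $\mathsf A^\ast\mathsf A$ is a sum of independent positive semidefinite operators. Each has norm at most $J$, since $g(x)^2\le\dim(\mathcal V)\|g\|^2$. By Lemma \ref{lem1}(b), $\|\E(\mathsf A^\ast\mathsf A)\|\le m(1+D)$. The matrix Chernoff inequality gives $\E\|\mathsf A\|^2\le C(nD+J\ell)$. Hence $\sigma^2\|\mathsf A\|^2\le\ell^{-2}$, except on an event that depends only on the proposals and has probability $O(1/\ell)$.

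Outside that event, add to $\mathsf AW^H$ an independent centered Gaussian vector with covariance matrix $\ell^{-2}\mathrm{Id}-\sigma^2\mathsf A\mathsf A^\ast$. Given $f$ and the proposals, the result has coordinates
\[
y_i=f^H(x_i)+\varepsilon_i/\ell
\]
with independent standard normal $\varepsilon_i$. At a cost of $O(1/\ell)$ in total variation, we may analyze the rule as though such $y_i$ were always available.

Accept a proposal $x_i$ as a control with probability $e^{-a\one_H(x_i)}\min\{1,e^{y_i-3}\}$ if $i\le m$. Accept it as a case with probability $\min\{1,e^{y_i-3}\}$ if $i>m$. The truncation at one matters only if $\varepsilon_i>\ell$. Therefore
\[
\E\left(\min\{1,e^{y_i-3}\}\mid f,x_i\right)=\exp\{f^H(x_i)-3+1/(2\ell^2)\}\,\{1+O(e^{-\ell^2/4})\}.
\]
So the accepted points are independent, with distributions within $O(e^{-\ell^2/4})=o(1/n)$ of $F_0^\ast$ and $F_1^\ast$ in total variation. Each proposal is accepted with probability at least $e^{-6}>2/1000$. With probability $1-o(1)$ there are at least $n$ points of each kind, and we keep the first $n$. In all exceptional cases the rule returns arbitrary data.
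\end{proof}

\noindent{\it Step 5: what $B$ bits can reveal.} Let $\Omega$ denote the public seed together with any auxiliary randomization. It is independent of $(f,\Xi)$.

\begin{lem}\label{lem3}
Let $M$ be any $B$-bit summary. For each cell let $\Gamma_H=\Gamma_H(M,W^H,\Omega)$ take values in $[-1,1]$. Then
\[
\frac1J\sum_H\E(\Gamma_H\xi_H/\epsilon)\le2\Big\{\frac BJ\Big(1+\frac{\tau^2}{\sigma^2}\Big)\Big\}^{1/2}=o(1).
\]
\end{lem}

\begin{proof}
Put $\lambda=\tau^2/(\tau^2+\sigma^2)$ and $\psi=f-\lambda W=(1-\lambda)f-\lambda\sigma\Xi$. Then $\psi$ is Gaussian, its covariance is $(1-\lambda)\tau^2$ times the identity, and it is independent of $(W,\Omega)$. The variable $\langle\Xi,e_H\rangle$ is independent of $(M,W^H,\Omega)$, and hence of $\Gamma_H$. Since $\langle f,e_H\rangle=\tau\xi_H/\epsilon$, we obtain
\[
(1-\lambda)\tau\sum_H\E(\Gamma_H\xi_H/\epsilon)=\sum_H\E\{\Gamma_H\langle\psi,e_H\rangle\}\le\E\max_{y\in\{0,1\}^B}\langle\psi,g_y\rangle,
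\]
where $g_y=\sum_H\Gamma_H(y,W^H,\Omega)e_H$. Each $g_y$ is a function of $(W,\Omega)$, and $\|g_y\|^2\le2J$ by Lemma \ref{lem1}(a). Given $(W,\Omega)$, the maximum is over $2^B$ centered Gaussian variables with variances at most $2J(1-\lambda)\tau^2$. Its expectation is thus at most $2\tau\{(1-\lambda)JB\}^{1/2}$, which proves the inequality. Finally, $1+\tau^2/\sigma^2=2+nD/(J\ell)$. By (\ref{need}) and $B\le n$, the expression in braces is at most $2/\ell+1/\ell^3$.
\end{proof}

\noindent{\it Step 6: an accurate estimator reveals too much.} Suppose that some summary and estimator have expected loss at most $10^{-10}/K$ throughout $\mathcal P$. For each cell $H$, run the estimator on $M$ and the artificial data of Lemma \ref{lem2}, giving it the slope in (\ref{disease}). Conditionally on $f$, both the real and the artificial internal data are independent of $M$ and the seed. By Markov's inequality and Lemma \ref{lem2}, with probability at least $0.97-o(1)$,
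\begin{equation}\label{small}
f\in\mathcal E_H\quad\mbox{and}\quad\mathcal L\le10^{-8}/K.
\end{equation}
Put $r^\circ=1-e^{-a}$. The derivative of $\log(1-e^{-y})$ is at least $1/(2a)$ on $[a/2,3a/2]$. Thus, on $\mathcal E_H$, the quantity $\log(r_H/r^\circ)$ has the sign of $\xi_H$, and
\begin{equation}\label{gap}
|\log(r_H/r^\circ)|\ge\epsilon/(100a)\ge10^{-3}K^{-1/2}.
\end{equation}

Consider first the loss $\mathcal L_r$, and let $\hat r_H=\int\hat r\,dU_H$. We have $\|\hat r-r\|_F^2\ge e^{-2}F(H)(\hat r_H-r_H)^2$ and $\|r\|_F^2\le2r_H^2F(H)$. So (\ref{small}) gives $|\hat r_H/r_H-1|\le4\times10^{-4}K^{-1/2}$. By (\ref{gap}), $\Gamma_H=\mathrm{sign}(\hat r_H-r^\circ)$ then equals the sign of $\xi_H$.

For the loss $\mathcal L_\gamma$ we must also control $F(H)$. As a function of $f$, $\log F(H)$ has derivative $\E_F(g\mid H)-\E_F(g)$ in the direction $g$. On the convex set $\{\|f\|_\infty\le1\}$ this is at most $2e2^{k/2}\|g\|$ in absolute value, by the Cauchy--Schwarz inequality. Extend the function from that set to $\mathcal V$ with the same Lipschitz constant, and let $m_H$ be the mean of the extension. By the Gaussian Poincar\'e inequality, the extension has variance at most $4e^22^k\tau^2\le4e^2\epsilon^2$. Hence, with probability $1-o(1)$,
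\[
|\log F(H)-m_H|\le\ell\epsilon=o(K^{-1/2}).
\]
Let $\hat\pi=\expit(-\hat\gamma)$, so that $|\log\hat\pi-\log\pi|\le|\hat\gamma-\gamma|$. When the last display and (\ref{small}) both hold, (\ref{prev}) and (\ref{gap}) show that $\Gamma_H=\mathrm{sign}(\log\hat\pi-m_H-\log r^\circ)$ equals the sign of $\xi_H$.

For either loss we have built a function $\Gamma_H$ of $(M,W^H,\Omega)$ that equals the sign of $\xi_H$ with probability at least $0.95$. Since $\xi_H/\epsilon$ is standard normal,
\[
\E(\Gamma_H\xi_H/\epsilon)\ge0.79-2\sqrt{0.05}>0.3
\]
for every $H$. This contradicts Lemma \ref{lem3}. Hence $R\ge10^{-10}/K$, which proves parts (ii) and (iii) when $\min(p,b)\ge18\ell^2$.

\medskip
\noindent{\it Step 7: two covariates.} In part (iii) there is only one set $S$, and the argument uses only the $2^k$ values of $x_S$. Identify these with equally spaced points on the unit circle, so that each cell is a single point $x_H$. Replace (\ref{disease}) by
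\[
\logit r(x)=\logit r_H+\ell4^k(x_H^\top x-1).
\]
At every other point $1-x_H^\top x\ge8\cdot4^{-k}$, so again $r\le2r_Hn^{-4}$ off $H$. Also $\|\beta\|_1\le\sqrt2\,\ell n^4\le n^5$. The rest of the proof is unchanged.\qed

\subsection{Proof of Proposition \ref{prop1}}

Use the design of Appendix \ref{lower}, with $k$ given by (\ref{kdef}) and with $K=n$. Let $\Pi$ be the orthogonal projection in $L_2(U)$ onto the span of the centered components of $h$. Apply Lemma \ref{lem1}(a) to the projections onto $\mathcal V$ of an orthonormal basis of this span. This gives $\sum_H\|\Pi\phi_H\|^2\le n2^{-k}$. As there are $n2^k$ cells, some cell has $\|\Pi\phi_H\|\le2^{-k}$.

For the first population, take $F=U$ and the risk function (\ref{disease}) for this cell, with $r_H$ replaced by $1/2$. By (\ref{phi}),
\[
\|\Pi r\|\le\tfrac12(1+\sqrt D)2^{-k}+n^{-4}\le2\sqrt D\,2^{-k}.
\]
For the second population, keep $F_0$ and $F_1$ and choose the prevalence $t$ with $\logit t=\logit\pi+1$. In both populations the risk has variance at least $c2^{-k}\ge v$, so both belong to $\mathcal P$. By (\ref{tilt}), $\mu'-\mu=u\,\Cov\{h(X),r(X)\}$ with $u=(t-\pi)/\{\pi(1-\pi)\}\le e-1$. This vector lies in the range of $V$, and
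\[
(\mu'-\mu)^\top V^+(\mu'-\mu)=u^2\|\Pi r\|^2\le16D4^{-k}\le64\ell^{10}D_nv^2.
\]
This proves the proposition.\qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Andoni, A., Malkin, T. \& Nosatzki, N. S. (2018). Two party distribution testing: communication and security. arXiv:1811.04065.

Andrieu, C. \& Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. {\it Ann. Statist.} {\bf 37}, 697--725.

Barnes, L. P., Han, Y. \& \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. {\it J. Mach. Learn. Res.} {\bf 21}.

Braverman, M. \& Rao, A. (2014). Information equals amortized communication. {\it IEEE Trans. Inform. Theory} {\bf 60}, 6058--6069.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. \& Sorrell, J. (2023). Stability is stable: connections between replicability, privacy, and adaptive generalization. {\it Proc. STOC}.

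Charikar, M., Chen, K. \& Farach-Colton, M. (2002). Finding frequent items in data streams. {\it Proc. ICALP}.

Chatterjee, N., Chen, Y.-H., Maas, P. \& Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it J. Amer. Statist. Assoc.} {\bf 111}, 107--117.

Cosslett, S. R. (1981). Efficient estimation of discrete-choice models. In {\it Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.

Dwork, C., Rothblum, G. N. \& Vadhan, S. (2010). Boosting and differential privacy. {\it Proc. FOCS}.

Ghazi, B., Guzm\'an, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P. \& Sachdeva, S. (2025). PREM: privately answering statistical queries with relative error. arXiv:2502.14809.

Gopalan, P., Meka, R., Raghavendra, P., Singhal, M. \& Wigderson, A. (2025). The communication complexity of distributed estimation. arXiv:2511.21015.

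Hardt, M., Ligett, K. \& McSherry, F. (2012). A simple and practical algorithm for differentially private data release. {\it Proc. NeurIPS}.

Hardt, M. \& Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. {\it Proc. FOCS}.

Hu, W., Wang, R., Li, W. \& Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Lecestre, A. (2025). Robust label shift quantification. arXiv:2502.03174.

Li, C. T. \& El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. {\it IEEE Trans. Inform. Theory} {\bf 64}, 6967--6978.

Lipton, Z. C., Wang, Y.-X. \& Smola, A. (2018). Detecting and correcting for label shift with black box predictors. {\it Proc. ICML}.

Nisan, N. \& Wigderson, A. (1994). Hardness vs randomness. {\it J. Comput. System Sci.} {\bf 49}, 149--167.

Prentice, R. L. \& Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} {\bf 66}, 403--411.

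Qin, J. (2000). Combining parametric and empirical likelihoods. {\it Biometrika} {\bf 87}, 484--490.

Quan, Z., Lin, Y., Chen, K. \& Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

Shi, H., Liu, X., Zheng, M. \& Yu, W. (2024a). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.

Shi, H., Zheng, M. \& Yu, W. (2024b). Deep non-parametric logistic model with case-control data and external summary information. arXiv:2409.01829.

Tjur, T. (2009). Coefficients of determination in logistic regression models---a new proposal: the coefficient of discrimination. {\it Amer. Statist.} {\bf 63}, 366--372.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. {\it Found. Trends Mach. Learn.} {\bf 8}, 1--230.

Wyner, A. D. \& Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. {\it IEEE Trans. Inform. Theory} {\bf 22}, 1--10.

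Zhang, H., Deng, L., Schiffman, M., Qin, J. \& Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. {\it Biometrika} {\bf 107}, 689--703.

\endgroup
\end{document}
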